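# Improving on Targeted Maximum Likelihood Requires Improving the Likelihood: Efficiency without Consistency for Linear Parameters in Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the parameter of interest is linear, the model is convex, and the canonical gradients are bounded, as for the treatment effect in a randomized trial with a binary outcome. The targeted maximum likelihood estimator (targeted MLE), taken here in its one-step Fisher scoring form, is then unbiased for any fixed initial density. Classical theory shows that it is optimal when the initial density estimates the efficient influence curve consistently, which in high dimensions may be impossible. In this article we replace consistency by a condition on the log-likelihood alone.

From an arbitrary competing estimator based on $n$ observations we construct explicit updates of the initial density that use fewer than $2n$ further observations. We prove, in finite samples and up to explicit error terms, that a competitor with smaller mean squared error throughout a small contamination neighborhood of the truth yields a proportional increase of the expected log-likelihood. If the updates yield little increase, a convolution theorem holds: averaged over a local submodel, the error of the competitor is approximately the normal error of the targeted MLE plus independent noise. The normal variance is the classical bound evaluated at the fitted density, which may be far from the true one.

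We then iterate the updates and combine them by their validated log-likelihood. This gives one density estimator, fitted on a small fraction of the sample, whose targeted MLEs come within any fixed tolerance of every member of a given library of up to order $e^{\sqrt n}$ competitors. The guarantee holds at all sample sizes outside a set of bounded logarithmic measure, and the bound depends on the truth only through its Kullback-Leibler divergence from the starting density. In a balanced trial with a binary outcome, the same bound holds for all covariate distributions and outcome regressions. For nonlinear parameters we prove a weaker statement about the second-order remainder.

## 1 Introduction

Consider an i.i.d. sample $O_1,\ldots,O_n$ from a density $p_0$ in a model $\mathcal M$, and a real parameter $\psi_0=\Psi(p_0)$. Targeted maximum likelihood estimation (van der Laan and Rubin, 2006) starts from a fit $p$, moves it along a submodel whose score is the canonical gradient $D(p)$, and evaluates $\Psi$ at the result. The thesis of that article is that the log-likelihood can remain the only criterion of fit, whatever the parameter. Its Sections 2.5 and 7 select the initial density by likelihood based cross-validation, and its discussion suggests that a higher likelihood lets the estimator improve on its double robust competitors. The optimality proved there is the classical one: if $D(p)$ converges to $D(p_0)$, then under regularity conditions the estimator attains the bound in the convolution theorem.

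This argument is silent in the situations that motivated the method. In a randomized trial with thousands of covariates, no fit of the outcome regression need be close to the truth. The targeted MLE is still root-$n$ consistent, but its variance exceeds the classical bound. Could matching, reweighting, a Bayesian procedure or some future method do better? And does the log-likelihood of a wrong density say anything about this?

We answer these questions for linear parameters in convex models with bounded canonical gradients, using the one-step form of the targeted MLE. As in all efficiency theory, a competitor is judged on a neighborhood of $p_0$, since a constant estimator is unbeatable at a single point. Our neighborhoods are contaminations of $p_0$ within the model. Their radius may be of order $n^{-1/2}$ if $p/p_0$ is bounded, and is otherwise a small constant. There are three results.

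1. If any estimator has normalized mean squared error smaller by $\delta$ than that of the targeted MLE started at $p$, then it can be used to raise the expected log-likelihood of $p$ by a multiple of $\delta$, up to explicit error terms.
2. If the updates built from an estimator raise the log-likelihood very little, then its error is approximately that of the targeted MLE plus independent noise. The targeted MLE is then optimal for every bounded continuous bowl-shaped loss.
3. If the starting density has finite Kullback-Leibler divergence from the truth, the log-likelihood can rise only by a finite amount. Iterating the updates therefore produces initial densities at which the first two results certify near optimality, against a whole library of estimators and parameters at once.

No smoothness, sparsity, entropy or prior assumption is made on $p_0$. The competitors need not be unbiased, regular or asymptotically linear.

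The proofs do not assume that $p$ and $p_0$ are hard to tell apart. Indeed $n$ observations may reject $p$ decisively (Section 7.2). The idea is instead to summarize a statistic of $n$ observations by a jackknife curve, which is a function of one observation. The product of this curve with $D(p)$ is a new fluctuation direction. The slope of the expected log-likelihood in that direction measures the information about $\psi_0$ that the statistic has and the targeted MLE lacks.

### 1.1 Organization of the article.

Section 2 gives the setting. Section 3 defines the updates and proves the basic inequality. Sections 4 and 5 derive the risk comparison and the convolution theorem. Section 6 constructs the initial density by validated log-likelihood. Section 7 treats randomized trials with arbitrary covariates, and Section 8 treats nonlinear parameters. Section 9 is a discussion.

### 1.2 Overview of related literature.

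The convolution theorem is due to Hájek (1970), and Bickel et al. (1993) give its semiparametric form. Robins and Ritov (1997) explained why the resulting bound is out of reach under the curse of dimensionality. For known propensity scores, Mou, Wainwright and Bartlett (2022) proved finite sample local minimax lower bounds that contain a penalty for the complexity of the regression class. Their bounds hold up to constant factors.

Rubin and van der Laan (2008), Cao, Tsiatis and Davidian (2009) and Gruber and van der Laan (2012) construct estimators that are asymptotically at least as efficient as given augmented weighting estimators, even with a misspecified regression. Our competitors are arbitrary functions of the sample, and our criterion remains the log-likelihood.

Balakrishnan, Kennedy and Wasserman (2023) show for several functionals that first-order corrections have the optimal worst-case rate over a ball around the initial fit. Liu, Mukherjee and Robins (2026) show that such estimators can nevertheless be asymptotically inadmissible. Our comparison for linear parameters is made near each individual $p_0$ and has leading constant one.

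We use several ideas from elsewhere. Klaassen (1987) recovered the influence function from an asymptotically linear estimator. Our variance calculation uses the decomposition of Hoeffding (1948) in the manner of Efron and Stein (1981). Improving a fit whenever a test detects a discrepancy, with a bounded potential to stop the process, is the method of Trevisan, Tulsiani and Vadhan (2009) and of multicalibration (Hébert-Johnson et al., 2018). In prediction, Błasiok et al. (2024) show that a fit whose loss cannot be improved is multicalibrated, and Gopalan et al. (2022) show that such a fit serves many losses at once. Those results concern tests and decisions based on a single observation. Here the decision uses all $n$ observations and is judged at precision $n^{-1/2}$.

## 2 The one-step targeted MLE and its local risk.

Densities are taken with respect to a $\sigma$-finite measure $\mu$. We write $Pf$, $P_0f$ and $Qf$ for integrals under $p$, $p_0$ and $q$, and $P_n$ for the empirical distribution. Let $KL(p_0,p)=P_0\log(p_0/p)$.

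The model $\mathcal M$ is a convex set of densities. Fits are taken from a convex set $\mathcal K\subset\mathcal M$ that is closed in $L_1(\mu)$ and contains $p_0$. All maps below are taken to be measurable.

**Condition A.** There is a constant $B$ such that each $p\in\mathcal K$ has a function $D(p)$ with $|D(p)|\le B$ and

$$p(\epsilon)\equiv(1+\epsilon D(p))p\in\mathcal M\quad\text{for }|\epsilon|\le 1/(2B),\tag{1}$$

$$\Psi(q)-\Psi(p)=QD(p)\quad\text{for all }q\in\mathcal M.\tag{2}$$

Equation (2) is the identity for linear parameters in convex models (van der Laan, 1998), on which Theorem 1 of van der Laan and Rubin (2006) rests. By (1) the gradient $D(p)$ is a score, so it is the canonical gradient. Thus $\sigma^2(p)\equiv PD(p)^2$ is the classical efficiency bound at $p$.

Fix $p\in\mathcal K$ with $KL(p_0,p)<\infty$. It is either nonrandom or computed from separate data on which we condition. The one-step targeted MLE is

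$$\psi_n=\psi_n(p)\equiv\Psi(p)+P_nD(p).$$

One Fisher scoring step for the likelihood along (1) gives $\epsilon_n=P_nD(p)/\sigma^2(p)$, as in Example 2 of van der Laan and Rubin (2006). Whenever this step is defined and stays in the model, $\psi_n=\Psi(p(\epsilon_n))$. In the trial of Section 7, the estimator $\psi_n$ of the marginal treatment effect is exactly the targeted MLE of their Section 6.3 with constant variance. By (2), $\psi_n$ is unbiased under every $q\in\mathcal M$, with variance $\mathrm{Var}_qD(p)/n$.

We compare estimators on the submodel

$$q_\epsilon\equiv(1-\eta)p_0+\eta\,p(\epsilon),\qquad|\epsilon|\le 1/(2B),$$

which lies in $\mathcal M$ by convexity. A subscript $\epsilon$ refers to i.i.d. sampling from $q_\epsilon$. By (2),

$$\frac{d}{d\epsilon}\Psi(q_\epsilon)=\eta\,\sigma^2(p).\tag{3}$$

The local risk of an estimator $T=T(O_1,\ldots,O_n)$ is

$$R_n(T,p)\equiv\sup_{|\epsilon|\le1/(2B)}nE_\epsilon\{T-\Psi(q_\epsilon)\}^2.$$

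It is at most the maximal normalized risk of $T$ over the neighborhood $\{(1-\eta)p_0+\eta q:q\in\mathcal M\}$.

**Condition B.** The constants satisfy $0<\eta\le1/2$ and $2\le\kappa\le2/\eta$, and either (i) $\kappa=2/\eta$, or (ii) $p\le\kappa p_0/2$.

Case (i) places no restriction on $p$ or $p_0$. In case (ii), $\kappa$ stays fixed as $\eta\to0$ and $|q_\epsilon/p_0-1|\le\kappa\eta$, so that $\eta=c/\sqrt n$ gives the usual contiguous neighborhood. Since $q_\epsilon\ge p_0/2$ and $q_\epsilon\ge\eta p/2$, both cases give

$$p\le\kappa q_\epsilon,\qquad p_0\le\kappa q_\epsilon.\tag{4}$$

We put $\Lambda\equiv12\kappa B^2$ and note that $\Lambda\eta^2/16\le\frac32\eta B^2$. We will average over $\epsilon$ with the density $\lambda(\epsilon)=2B\cos^2(\pi B\epsilon)$ on $|\epsilon|\le1/(2B)$. It vanishes at the end points, and

$$\int\lambda'^2/\lambda=4\pi^2B^2\le40B^2,\qquad\int|\lambda'|=4B.\tag{5}$$

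## 3 Every statistic defines a likelihood update.

We call $P_0\log(p'/p)=KL(p_0,p)-KL(p_0,p')$ the *gain* of a new density $p'$.

### 3.1 Fluctuating in a given direction.

Let $\rho(x)=1+x+x^2/2$, which is at least $1/2$. For a bounded function $f$, put $\tilde p=p\rho(f)/P\rho(f)$, and let $p^f$ minimize $KL(q,\tilde p)$ over $q\in\mathcal K$.

**Lemma 1** *The density $p^f$ exists, and its gain is at least $(P_0-P)f-\frac12(P_0+P)f^2$.*

**Proof.** We have $\log\rho(x)\ge x-x^2/2$ for all $x$. For $x\ge0$ this follows from $\rho(x)\ge1+x$, and for $x\le0$ from $\rho(x)\ge e^x$. Also $\log P\rho(f)\le Pf+Pf^2/2$. So the gain of $\tilde p$ satisfies the stated bound, and $KL(p_0,\tilde p)<\infty$.

Csiszár (1975, Theorems 2.1 and 2.2) proves the following. If $\mathcal K$ is convex and closed in $L_1$, and $KL(q,\tilde p)<\infty$ for some $q\in\mathcal K$, then the minimizer $p^f$ exists and

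$$KL(q,\tilde p)\ge KL(q,p^f)+KL(p^f,\tilde p)\quad\text{for all }q\in\mathcal K.$$

Taking $q=p_0$ shows that $p^f$ gains at least as much as $\tilde p$. □

### 3.2 The jackknife curve of a statistic.

Let $F$ be a bounded symmetric real function of $n$ observations. For a density $q$, define

$$\dot F_q(o)\equiv n\{E_qF(o,O_2,\ldots,O_n)-E_qF\}.$$

Symmetry and the product rule give, for bounded $\xi$ and for any line of densities $q_u=q+uh$,

$$n\,\mathrm{Cov}_q(F,P_n\xi)=Q(\xi\dot F_q),\qquad\frac d{du}E_{q_u}F=\int\dot F_{q_u}h\,d\mu.\tag{6}$$

We estimate $\dot F_q$ from independent draws $X_0,X_1,\ldots,X_N$ from $q$, where $N=2n-2$:

$$\phi(o)\equiv n\binom N{n-1}^{-1}\sum_{S\subset\{1,\ldots,N\},\,|S|=n-1}F(o,X_S),\qquad\hat F(o)\equiv\phi(o)-\phi(X_0).$$

**Lemma 2** *Let $V=n\,\mathrm{Var}_qF$. Then $E\hat F(o)=\dot F_q(o)$ for every $o$, $Q\dot F_q^2\le V$, and $E\,Q\hat F^2\le2V$.*

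**Proof.** The first claim is immediate. For the others, write the Hoeffding decomposition $F=\sum_{A\subset\{1,\ldots,n\}}f_{|A|}(O_A)$. Each $f_k$ with $k\ge1$ is symmetric and has $q$-mean zero in each argument. With norms in $L_2(Q^k)$,

$$V=n\sum_{k=1}^n\binom nk\|f_k\|^2.$$

Since $\dot F_q=nf_1$, the second claim follows.

The fraction of the sets $S$ that contain a given set of size $k-1$ is

$$c_k=\binom{n-1}{k-1}\Big/\binom N{k-1}\le2^{-(k-1)}.$$

Hence

$$\phi(o)-Q\phi=n\sum_{k=1}^nc_k\sum_{A\subset\{1,\ldots,N\},\,|A|=k-1}f_k(o,X_A).$$

These terms are orthogonal when $o$ is an independent draw from $q$. Therefore

$$E\,\mathrm{Var}_q\phi=n^2\sum_kc_k^2\binom N{k-1}\|f_k\|^2=n\sum_kkc_k\binom nk\|f_k\|^2\le V,$$

because $k2^{-(k-1)}\le1$. Finally $X_0$ is independent of $\phi$, so $E\,Q\hat F^2=2E\,\mathrm{Var}_q\phi$. □

Averaging over half-samples is what allows $F$ to be arbitrary. With a single set $S$, the factor $kc_k$ would become $k$, which can be as large as $n$.

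### 3.3 The update and its gain.

**Definition 1** *Given a bounded real statistic $F$, a value $\epsilon$ and a step size $\gamma$, the $(F,\epsilon,\gamma)$-update of $p$ is computed as follows.*

1. *Take $2n-1$ observations from $p_0$. Replace each, independently with probability $\eta$, by a draw from $p(\epsilon)$.*
2. *Compute $\hat F$ from the resulting sample, after averaging $F$ over permutations of its arguments.*
3. *Return $p^f$ with $f=\gamma(1-\eta)D(p)\hat F$.*

The first step produces an i.i.d. sample from $q_\epsilon$ without knowledge of $p_0$.

To describe the gain, define

$$e_\epsilon(F)\equiv n\,\mathrm{Cov}_\epsilon(F,\psi_n)-\frac1\eta\frac d{d\epsilon}E_\epsilon F.$$

If $\eta n\{\psi_n-\Psi(q_\epsilon)\}$ were the score of the sample for $\epsilon$, then $e_\epsilon(F)$ would vanish for every $F$. For $p\ne p_0$ it is generally not the score. The next theorem shows that a statistic can reveal this only by supplying a likelihood gain.

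**Theorem 1** *Assume Conditions A and B. Let $F$ be a bounded real statistic and $V=n\,\mathrm{Var}_\epsilon F$. For every real $\gamma$, the expected gain of the $(F,\epsilon,\gamma)$-update is at least*

$$\gamma\,e_\epsilon(F)-\frac\Lambda4\gamma^2V-\frac{\eta^2}{16}.$$

**Proof.** Symmetrizing $F$ leaves $e_\epsilon(F)$ unchanged and does not increase $V$, so we may take $F$ symmetric. Write $q=q_\epsilon$, $D=D(p)$ and $\dot F=\dot F_q$. By (4) and Lemma 2,

$$\tfrac12E(P_0+P)f^2\le\kappa E\,Qf^2\le2\kappa B^2\gamma^2V.$$

Lemma 1 therefore bounds the expected gain below by

$$\gamma(1-\eta)(P_0-P)(D\dot F)-2\kappa B^2\gamma^2V.$$

Since $dq_\epsilon/d\epsilon=\eta Dp$, the two identities in (6) give $e_\epsilon(F)=(Q-P)(D\dot F)$. Moreover $q-p=(1-\eta)(p_0-p)+\eta\epsilon Dp$. Thus

$$(1-\eta)(P_0-P)(D\dot F)=e_\epsilon(F)-\eta\epsilon P(D^2\dot F).$$

By (4) and Lemma 2, $P|\dot F|\le\sqrt{\kappa V}$. Hence

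$$|\gamma\eta\epsilon P(D^2\dot F)|\le\tfrac12|\gamma|\eta B\sqrt{\kappa V}\le\kappa B^2\gamma^2V+\eta^2/16.$$

Combining these bounds proves the theorem, since $3\kappa B^2=\Lambda/4$. □

## 4 An estimator that beats the targeted MLE increases the log-likelihood.

By (2) the range of $\Psi$ is a bounded interval. Truncating an estimator to its closure never increases the error, so we take competitors to be bounded.

The *risk update* for a competitor $T$ draws $\epsilon$ from $\lambda$ and applies the $(\psi_n-T,\epsilon,2/\Lambda)$-update.

**Theorem 2** *Assume Conditions A and B. Let $T$ be any bounded estimator, and let $G$ be the expected gain of its risk update. Then*

$$n\int\Big[E_\epsilon\{\psi_n-\Psi(q_\epsilon)\}^2-E_\epsilon\{T-\Psi(q_\epsilon)\}^2\Big]\lambda(\epsilon)\,d\epsilon\le\Lambda G+\frac32\eta B^2+\frac{40B^2}{n\eta^2}.\tag{7}$$

*In particular,*

$$nE_{P_0}(\psi_n-\psi_0)^2\le R_n(T,p)+\Lambda G+3\eta B^2+\frac{40B^2}{n\eta^2}.\tag{8}$$

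**Proof.** Put $F=\psi_n-T$ and $V_\epsilon=n\,\mathrm{Var}_\epsilon F$. Let $\beta(\epsilon)=E_\epsilon T-\Psi(q_\epsilon)$, which is a polynomial in $\epsilon$. Since $\psi_n$ is unbiased, $E_\epsilon F=-\beta(\epsilon)$. So $n$ times the bracket in (7) equals

$$2n\,\mathrm{Cov}_\epsilon(F,\psi_n)-V_\epsilon-n\beta^2=\{2e_\epsilon(F)-V_\epsilon\}-\{2\beta'/\eta+n\beta^2\}.$$

Theorem 1 with $\gamma=2/\Lambda$ gives

$$\int\{2e_\epsilon(F)-V_\epsilon\}\lambda\le\Lambda G+\Lambda\eta^2/16\le\Lambda G+\tfrac32\eta B^2.$$

For the second term we integrate by parts, as in the van Trees inequality (Gill and Levit, 1995), and complete the square:

$$-\int\{2\beta'/\eta+n\beta^2\}\lambda=\int\{2\beta\lambda'/\eta-n\beta^2\lambda\}\le\frac1{n\eta^2}\int\frac{\lambda'^2}\lambda.$$

With (5) this proves (7). The variance is concave in the distribution, so

$$\mathrm{Var}_\epsilon D(p)\ge(1-\eta)\mathrm{Var}_{P_0}D(p)\ge\mathrm{Var}_{P_0}D(p)-\eta B^2.$$

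This gives (8). □

The last two terms of (8) vanish when $\eta\to0$ and $n\eta^2\to\infty$. The divergence $KL(p_0,p)$ does not appear. Only the part $G$ of it that the competitor helps to remove is relevant.

## 5 A convolution theorem at an inconsistent initial density.

We now compare whole error distributions. Draw $\epsilon$ from $\lambda$, draw the sample from $q_\epsilon$, and put

$$Z=\sqrt n\{\psi_n-\Psi(q_\epsilon)\},\qquad\Delta=\sqrt n(T-\psi_n).$$

The normalized error of $T$ is $Z+\Delta$. Let $\varphi(s,t)=Ee^{is\Delta+itZ}$ and $\nu(dt)=\frac12e^{-|t|}dt$. Define

$$C_n(T,p)\equiv\iint\Big|\varphi(s,t)-\varphi(s,0)e^{-t^2\sigma^2(p)/2}\Big|\,\nu(ds)\,\nu(dt).$$

This quantity is zero exactly when $Z$ is $N(0,\sigma^2(p))$ and independent of $\Delta$.

Fix a tolerance $\alpha>0$. Draw $\epsilon$ from $\lambda$ and $s,t$ from $\nu$, independently, and form the statistic

$$F_{s,t}=\exp(is\Delta+it\sqrt n\,\psi_n).$$

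The four *convolution updates* for $T$ are the $(F,\epsilon,\gamma)$-updates with $F=\pm\mathrm{Re}\,F_{s,t}$ and $F=\pm\mathrm{Im}\,F_{s,t}$, and with $\gamma=\alpha/(\Lambda\sqrt n)$.

**Theorem 3** *Assume Conditions A and B. Let $T$ be any estimator, and let $G^*$ be the expectation of the maximum of zero and the gains of its four convolution updates. Then*

$$C_n(T,p)\le\frac\alpha2+\frac{2\Lambda G^*+3\eta B^2}\alpha+\frac{4B}{\eta\sqrt n}.\tag{9}$$

**Proof.** Extend $e_\epsilon$ to complex statistics by linearity. Each of the four real statistics is bounded by one, so it has $V\le n$. One of them has $e_\epsilon(F)\ge|e_\epsilon(F_{s,t})|/\sqrt2$. Apply Theorem 1 to that statistic, conditionally on $(\epsilon,s,t)$, and average. This gives

$$G^*\ge\frac{\alpha}{\Lambda\sqrt{2n}}E|e_\epsilon(F_{s,t})|-\frac{\alpha^2}{4\Lambda}-\frac{\eta^2}{16},$$

and hence

$$\frac{E|e_\epsilon(F_{s,t})|}{\sqrt n}\le\frac\alpha2+\frac{2\Lambda G^*+3\eta B^2}\alpha.\tag{10}$$

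We next derive a differential equation for $\varphi$, following the method of Tikhomirov (1980) for normal approximation. Write $\sigma^2=\sigma^2(p)$ and $\omega=\exp\{-it\sqrt n\,\Psi(q_\epsilon)\}$. Let

$$m(\epsilon,s,t)=E_\epsilon e^{is\Delta+itZ}=\omega E_\epsilon F_{s,t}.$$

Unbiasedness of $\psi_n$ gives

$$\omega\,n\,\mathrm{Cov}_\epsilon(F_{s,t},\psi_n)=\sqrt n\,E_\epsilon\big[Ze^{is\Delta+itZ}\big]=-i\sqrt n\,\partial_tm.$$

By (3) and the definition of $e_\epsilon$,

$$\partial_\epsilon m=-i\eta\sqrt n\,(\partial_tm+t\sigma^2m)-\eta\,\omega\,e_\epsilon(F_{s,t}).$$

Integrate this against $\lambda$. We have $\int m\lambda=\varphi$, and $|\int\lambda\,\partial_\epsilon m|=|\int m\lambda'|\le4B$ by (5). Therefore

$$|\partial_t\varphi+t\sigma^2\varphi|\le r(s,t)\equiv\frac{4B}{\eta\sqrt n}+\frac1{\sqrt n}\int|e_\epsilon(F_{s,t})|\lambda(\epsilon)\,d\epsilon.$$

Integrating the $t$-derivative of $e^{t^2\sigma^2/2}\varphi(s,t)$ from $0$ to $t$ gives

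$$\big|\varphi(s,t)-\varphi(s,0)e^{-t^2\sigma^2/2}\big|\le\Big|\int_0^tr(s,u)\,du\Big|.$$

By Fubini's theorem and the form of $\nu$, the $\nu$-integral of the right side over $t$ equals $\int r(s,u)\,\nu(du)$. Thus $C_n(T,p)\le\iint r\,d\nu\,d\nu$, and (10) completes the proof. □

The usual consequences of a convolution theorem follow. Let $\zeta$ be a standard normal variable independent of everything else.

**Corollary 1** *Assume Condition A. Let $\chi$ be continuous and vanish at infinity, and let $\delta>0$. There is a constant $M$, depending only on $\chi$, $\delta$ and $B$, such that*

$$|E\chi(Z+\Delta)-E\chi(\sigma(p)\zeta+\Delta)|\le\delta+M\,C_n(T,p).$$

*Consequently, if $\ell$ is bounded, continuous, even, and nondecreasing on $[0,\infty)$, then for some $M=M(\ell,\delta,B)$,*

$$\sup_\epsilon E_\epsilon\,\ell\big(\sqrt n\{T-\Psi(q_\epsilon)\}\big)\ge E\ell(\sigma(p)\zeta)-\delta-M\,C_n(T,p).$$

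**Proof.** Both $Z$ and $\sigma(p)\zeta$ have second moment at most $B^2$. So we may replace $\chi(x+z)$ by $\chi(x+z)c(z)$, for a continuous compactly supported cutoff $c$, at a total cost of $\delta/2$.

The new function vanishes at infinity in the plane. It is therefore within $\delta/4$, uniformly, of a function $\iint e^{isx+itz}g(s,t)\,ds\,dt$ with $g$ bounded and compactly supported. The expectations of this last function under the laws of $(\Delta,Z)$ and $(\Delta,\sigma(p)\zeta)$ differ by at most a constant times $C_n(T,p)$. This proves the first claim.

For the second, take $\chi=\ell-\ell(\infty)$ and use the inequality $E\ell(x+\sigma\zeta)\ge E\ell(\sigma\zeta)$ for all $x$ (Anderson, 1955). □

To see the asymptotic meaning, let the sample space, the model, $p_0$ and $p$ all vary with $n$. Keep $B$ fixed, and suppose that case (ii) of Condition B holds with fixed $\kappa$. Suppose also that $\eta\to0$, $n\eta^2\to\infty$, $\sigma^2(p)\to\sigma^2$, and $G^*\to0$ for each $\alpha$. Then $C_n(T,p)\to0$.

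If the normalized error of $T$ converges to a law $L$ uniformly in $\epsilon$, then $\Delta$ is tight. Passing to a subsequence in Corollary 1 shows that $L$ is the convolution of $N(0,\sigma^2)$ with a probability distribution. This is Hájek's conclusion with the fitted density in place of the true one. If $G^*\to0$ also for $T=\psi_n$, where $\Delta=0$, then the error $Z$ of the targeted MLE converges to $N(0,\sigma^2)$, so the bound is attained.

## 6 Selecting the initial density by the validated log-likelihood.

It remains to produce a density at which the gains are small. For each $n$, let $\mathcal L_n$ be a finite library of pairs $(\Psi,T)$. Each $\Psi$ satisfies Condition A with the same $B$, and $T$ is a bounded estimator of $\Psi$ based on $n$ observations. We allow $T$ to depend on the initial density, so that $\psi_n(p)$ itself may be included. We assume

$$\log(5|\mathcal L_n|+1)\le\sqrt n.$$

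Fix $\alpha$, $\kappa$ and radii $\eta_n$ such that Condition B holds for all $n$ and all $p\in\mathcal K$.

A *round of size $n$* maps a density $p$ into a new one, using $5n$ fresh observations.

**Candidates:** Use the first $4n$ observations to compute the risk update and the four convolution updates of $p$ for every member of $\mathcal L_n$. (Definition 1 needs only $2n-1$ observations. The rest are used in Section 7.) Add $p$ itself to the list.

**Validation:** For $i=0,\ldots,n$, form the mixture $\bar p_i$ of the candidates with weights proportional to their likelihoods on the first $i$ of the remaining $n$ observations. Return $p^+=(n+1)^{-1}\sum_i\bar p_i$, which lies in $\mathcal K$.

The validation step is the progressive mixture rule of Barron (1987) and Yang (2000). It uses only likelihoods and never estimates the risk of a competitor.

Starting from a fixed $p^0\in\mathcal K$, we consider two ways to fit the initial density $\hat p$ for sample size $n$. Both use a pilot sample independent of $O_1,\ldots,O_n$.

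**Scheme I (large pilot):** Run $J$ successive rounds of size $n$, and let $\hat p$ be the input of one of them, chosen uniformly at random. This uses at most $5Jn$ observations.

**Scheme II (small pilot):** Fix an integer $K\ge12$. Put $p^{[m]}=p^0$ for $m<K$. For $m\ge K$, obtain $p^{[m]}$ from $p^{[\lfloor m/K\rfloor]}$ by one round of size $m$. For $n\ge K$ let $\hat p=p^{[\lfloor n/K\rfloor]}$. By induction $p^{[m]}$ uses at most $6m$ observations, so $\hat p$ uses at most $6n/K$.

**Theorem 4** *Under the assumptions of this section, let $H=KL(p_0,p^0)<\infty$. In either scheme there are numbers $\Gamma_n\ge0$ such that, for every $(\Psi,T)\in\mathcal L_n$,*

$$nE\{\psi_n(\hat p)-\Psi(p_0)\}^2\le E\,R_n(T,\hat p)+\Lambda\Gamma_n+3\eta_nB^2+\frac{40B^2}{n\eta_n^2},\tag{11}$$

$$E\,C_n(T,\hat p)\le\frac\alpha2+\frac{2\Lambda\Gamma_n+3\eta_nB^2}\alpha+\frac{4B}{\eta_n\sqrt n}.\tag{12}$$

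*In Scheme I, $\Gamma_n\le H/J+n^{-1/2}$ for every $n$. In Scheme II,*

$$\sum_{n\ge K}\Gamma_n\log(1+1/n)\le H\log K+1.\tag{13}$$

**Proof.** Let $\Gamma_n(p)\ge0$ be the expected largest gain among the candidates in a round of size $n$ started at $p$. It dominates $G$ and $G^*$ for every member of the library. Put $\Gamma_n=E\Gamma_n(\hat p)$.

Condition on the candidates $r_1,\ldots,r_k$, where $k=5|\mathcal L_n|+1$. Convexity of $KL$ and the chain rule give

$$
\begin{aligned}
(n+1)E\,KL(p_0,p^+)&\le\sum_{i=0}^nE\,KL(p_0,\bar p_i)=KL\Big(p_0^{\otimes(n+1)},\frac1k\sum_jr_j^{\otimes(n+1)}\Big)\\
&\le(n+1)\min_jKL(p_0,r_j)+\log k.
\end{aligned}
$$

Averaging over the candidates,

$$E\,KL(p_0,p^+)\le KL(p_0,p)-\Gamma_n(p)+n^{-1/2}.\tag{14}$$

In particular, every fit has finite expected divergence. So Theorems 2 and 3 apply conditionally on $\hat p$, and give (11) and (12). Summing (14) over $J$ rounds gives the bound for Scheme I.

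For Scheme II, let $L_m=E\,KL(p_0,p^{[m]})$ and $w_m=\log(1+1/m)$. By (14),

$$\Gamma_n\le L_{\lfloor n/K\rfloor}-L_n+n^{-1/2}.$$

The weights satisfy $\sum_{n:\lfloor n/K\rfloor=m}w_n=w_m$. Hence, for every $N\ge K$,

$$\sum_{n=K}^{KN-1}w_n(L_{\lfloor n/K\rfloor}-L_n)=\sum_{m=1}^{N-1}w_mL_m-\sum_{n=K}^{KN-1}w_nL_n\le\sum_{m=1}^{K-1}w_mH=H\log K.$$

Finally $\sum_{n\ge K}w_nn^{-1/2}\le\sum_{n\ge K}n^{-3/2}<1$. □

Scheme I shows that a pilot sample of a fixed multiple of $n$ suffices to match any competitor up to a fixed tolerance, at every large $n$. Scheme II permits a comparison at equal sample sizes. Let $\psi_n^*$ be the targeted MLE that takes its pilot sample out of the $n$ available observations and is computed on the rest.

The *logarithmic measure* of a set of integers is the sum of $\log(1+1/n)$ over its elements. Thus $\{1,\ldots,N-1\}$ has measure $\log N$.

**Corollary 2** *Let $0<\delta<1$. In Scheme II one can choose $K$, $\alpha$ and $\eta_n$ so that, for every $p_0\in\mathcal K$ with $H<\infty$, the inequalities*

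$$nE\{\psi_n^*-\Psi(p_0)\}^2\le E\,R_n(T,\hat p)+\delta,\qquad E\,C_n(T,\hat p)\le\delta$$

*hold for all $(\Psi,T)\in\mathcal L_n$ and all $n$ outside a set of logarithmic measure at most $M(H+1)$.*

*In case (i) of Condition B, $\eta_n$ is a constant, and all the choices and $M$ depend only on $\delta$ and $B$. If case (ii) holds for all $p\in\mathcal K$, one can take $\eta_n=O(n^{-1/2})$, and they depend also on $\kappa$.*

**Proof.** Take $K\ge\max(12,48B^2/\delta)$ and $\alpha=\delta/2$. The left side of (11) is at most $B^2$. Removing the pilot sample multiplies it by at most $(1-6/K)^{-1}$, which adds at most $12B^2/K\le\delta/4$.

Choose $\eta_n$ to be a small constant in case (i), and $\min(c/\sqrt n,1/2,2/\kappa)$ with $c$ large in case (ii). Then there is an $n_0\ge K$ such that, for $n\ge n_0$, each term involving $\eta_n$ in (11) and (12) is at most $\delta/4$.

Both inequalities now hold whenever $n\ge n_0$ and $\Gamma_n\le\delta^2/(16\Lambda)$. By (13), the other values of $n$ have logarithmic measure at most $\log n_0+16\Lambda(H\log K+1)/\delta^2$. □

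## 7 Example: a randomized trial with arbitrary covariates.

### 7.1 Bounds that do not depend on the covariates.

Let $O=(W,A,Y)$. Here $W$ takes values in any measurable space, $A\in\{0,1\}$ is a fair coin independent of $W$, and $Y\in\{0,1\}$. For the analysis, let $\mu$ be the true law of $W$ times counting measure. Let $\mathcal M$ contain all densities of such trials, and let $\mathcal K$ contain those with the true law of $W$. A member of $\mathcal K$ is determined by its regression $\theta(a,w)=E_p(Y\mid A=a,W=w)$.

For a weight function with $|v|\le1$, consider

$$\Psi_v(p)=E_p\big[v(W)\{\theta(1,W)-\theta(0,W)\}\big].$$

The choice $v=1$ gives the marginal treatment effect. Put

$$U(O)=v(W)(2A-1)\{2Y-\theta(1,W)-\theta(0,W)\},\qquad D(p)=U-\Psi_v(p).$$

Then $QU=\Psi_v(q)$ for all $q\in\mathcal M$, which is (2). Also $E_p(U\mid A,W)$ does not depend on $A$, which gives (1). Since $|U|\le2$, Condition A holds with $B=4$. The targeted MLE is $\psi_n=P_nU$.

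The procedure of Section 6 can be run without knowing the law of $W$, because real subjects supply draws from it.

**Drawing from $q_\epsilon$:** Take two subjects. With probability $1-\eta$, return the record of the first. Otherwise generate $(A,Y)$ from $p$ for both covariate values, obtaining $O$ and $O'$. Return $O$ with probability $\frac12+\frac\epsilon2\{U(O)-U(O')\}$, and return $O'$ otherwise. The result of this second branch has density $p\{1+\epsilon(U-PU)\}=p(\epsilon)$.

**The factor $D(p)$ in $f$:** Replace it by $U-U(O^*)$, where $O^*$ is an independent draw from $p$ that uses one more subject. This function is bounded by $B=4$, has expectation $D(p)$, and is independent of $\hat F$. The proof of Theorem 1 is therefore unchanged. An update now uses $4n-1$ subjects.

**The projection onto $\mathcal K$:** By the chain rule for $KL$, it retains the conditional law of $Y$ under $\tilde p$. The new regression is

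$$\theta^f(a,w)=\frac{\theta(a,w)\rho(f(w,a,1))}{\theta(a,w)\rho(f(w,a,1))+\{1-\theta(a,w)\}\rho(f(w,a,0))}.$$

**Validation:** The weights involve only the conditional likelihood of $Y$ given $(A,W)$.

Starting from $\theta=1/2$ gives $H\le\log2$. So in case (i) of Corollary 2, the logarithmic measure of the exceptional set is bounded by a function of $\delta$ alone. The bound is the same for every covariate space, every covariate distribution and every true regression $\theta_0$. If $c\le\theta_0\le1-c$ for a known $c>0$, then case (ii) applies with $\kappa=2/c$, and competitors are judged on contiguous neighborhoods.

### 7.2 An initial density that is visibly wrong but cannot be improved.

Let $W$ be uniform on $d$ points, and let $\theta_0(a,w)=\frac12+\frac14\xi_w$ with signs $\xi_w=\pm1$. Take $v=1$ and the fit $\theta=1/2$, so that case (ii) holds with $\kappa=4$. The targeted MLE has normalized variance $1$, while the classical bound is $3/4$.

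Average over independent fair signs. A new covariate value has appeared among $4n$ earlier subjects with probability at most $4n/d$. If it has not appeared, its outcome is a fair coin given those subjects, and no fit improves on $\theta=1/2$. If it has, a fit gains at most $\log2$. So every update has average expected gain at most $(4n/d)\log2$.

Now let $n/d\to0$, $\eta\to0$ and $n\eta^2\to\infty$. By (8), every estimator has local risk at least $1-o(1)$ on average over the signs. This includes the range $\sqrt d\ll n\ll d$, in which subjects who share a covariate value reveal that the fit is wrong.

## 8 What remains true for nonlinear parameters.

Now let $\Psi$ be any parameter on the convex model. Let $D(p)$ be bounded by $B$ and satisfy (1), but drop (2). Theorems 1 to 3 use Condition A only at the single density $p$. They therefore hold for the linearized parameter $q\mapsto\Psi(p)+QD(p)$. What is left is the second-order remainder

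$$\mathrm{Rem}\equiv\Psi(p_0)-\Psi(p)-P_0D(p),$$

which is minus the bias of $\psi_n(p)$. Removing it also requires a likelihood gain.

Let $q^u=(1-u)p+up_0$ for $0\le u\le1$. One samples from $q^u$ by replacing each observation by a draw from $p$ with probability $1-u$. For a bounded estimator $T$, put $F=T-\psi_n$, symmetrized as before, and compute $\hat F$ from $2n-1$ such draws. Let $\bar G$ be the supremum, over $0<u<1$ and real $\gamma$, of the expected gain of $p^{\gamma\hat F}$.

**Theorem 5** *In the setting of this section, let $p,p_0\in\mathcal K$ with $KL(p_0,p)<\infty$. If $T$ has root mean squared error at most $r$ at every $q^u$, $0\le u\le1$, then*

$$|\mathrm{Rem}|\le2r+2\pi\sqrt{n\bar G}\,\big(r+B/\sqrt n\big).$$

**Proof.** Let $m(u)=E_{q^u}F$ and $\bar V=(\sqrt n\,r+B)^2$. Then $n\,\mathrm{Var}_{q^u}F\le\bar V$. By (6), $m'(u)=(P_0-P)\dot F_{q^u}$. Since $p_0+p\le q^u/\{u(1-u)\}$, Lemmas 1 and 2 give

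$$\bar G\ge\gamma m'(u)-\frac{\gamma^2\bar V}{u(1-u)}\quad\text{for all }\gamma.$$

Maximizing over $\gamma$ yields $|m'(u)|\le2\sqrt{\bar G\bar V/\{u(1-u)\}}$. Integration gives $|m(1)-m(0)|\le2\pi\sqrt{\bar G\bar V}$.

Now $m(0)$ is the bias of $T$ at $p$, and $m(1)$ is $\mathrm{Rem}$ plus the bias of $T$ at $p_0$. Each bias is at most $r$ in absolute value. □

If $\bar G=O(1/n)$, the root mean squared error of the targeted MLE is thus $O(r+n^{-1/2})$. If only $\bar G\to0$ while $r=O(n^{-1/2})$, we obtain consistency. This is weaker than the linear theory. It compares rates rather than constants, and the schemes of Section 6 do not deliver gains of order $1/n$.

## 9 Discussion.

For linear parameters in convex models with bounded canonical gradients, optimality of the one-step targeted MLE does not require a consistent initial density. It is enough that the competitors cannot be used to raise the log-likelihood. The relevant efficiency bound is then the classical bound at the fitted density, and the convolution theorem holds with that bound. One density, validated by likelihood alone, can have this property for many parameters and competitors at once.

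This supports the use of the log-likelihood as the sole criterion, with one qualification. We have not shown that the most likely member of an arbitrary list of fits has the smallest variance. The list must be enlarged by the fluctuations $D(p)\hat F$ that the competitors supply. The role of a rival estimator is then to propose a new direction in which to target.

Our finite sample statements concern the one-step form of the targeted MLE with an independently fitted initial density. The constants are large and have not been optimized. The content of Corollary 2 lies in its uniformity over the true distribution, and it does not identify the exceptional sample sizes. A comparison with leading constant one for nonlinear parameters, such as treatment effects with an unknown treatment mechanism, remains open.
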